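# Distributed Dual Averaging With Minimal Static Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the static sharing scheme of the distributed coordinate dual averaging (DCDA) algorithm of Rao, Rini and Goldsmith, each link always carries the same coordinates of a $d$-dimensional dual variable. Such a scheme mixes only if every node receives at least $d$ numbers per round. This paper asks how fast it can be when every node receives exactly $d$. With coordinates, the spectral gap on $n$ nodes is $O(n^{-2})$ and the algorithm slows down by a factor $\Omega(n)$. If each link may use its own fixed basis, the answer depends on the parity of $d$. For even $d$, a bounded power of any connected graph supports a scheme whose gap matches, up to a constant, that of unrestricted gossip on the graph. For odd $d$ this fails: on powers of expanders of logarithmic girth, the best gap is $\Theta(1)$ for every even $d$ and $\Theta(1/\log^2 n)$ for every odd $d\ge3$. On the fully-connected network, the gap is constant for all $d\ge2$.

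## 1. Introduction

Distributed dual averaging [2], which builds on Nesterov's method [3], minimizes an average of convex functions held by the nodes of a network. Its rate is governed by the spectral gap of the matrix with which neighbors average their dual variables. Rao, Rini and Goldsmith [1] reduce the message size by giving each coordinate its own averaging matrix. In their static scheme these matrices never change, and the rate is bounded in terms of the worst of their gaps. They do not ask which gaps are possible at a given bandwidth.

Static assignments of coordinates to links are optimized for robustness in [4]. Sending a fixed linear function of the state is proposed in [5], and [6] gives conditions under which this leads to consensus. Uniform gaps with low-rank matrix weights are studied in [7, 8]. There the weights are symmetric, which requires about $2d$ numbers per node. With $2d$ numbers, a directed expander already has a constant gap. With $d$ numbers, a constant rate is known for schedules that vary in time [9]. To our knowledge, nothing faster than a directed cycle was known for static averaging with $d$ numbers.

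**Contributions:** We study static sharing at the least possible bandwidth. Coordinate sharing is then slow on every network. Rotating the basis from link to link removes the loss in even dimension, while in odd dimension an obstruction remains. We determine the exact order of this obstruction on powers of expanders of logarithmic girth.

Several ideas are borrowed. Our averaging matrices are built from magic unitaries, or quantum permutations [10]. The main construction simulates a version of Szegedy's quantum walk [11], using products of controlled reflections as in quantum signal processing [12]. The obstruction is modeled on the index theory of large-girth expanders [13] and on the use of random matrices in [14]. The pairing of modes in App. F is that of Kitaev's chain [15].

## 2. Problem formulation

Let $G$ be a connected graph on $n\ge2$ nodes. Node $i$ holds a convex function $f_i$ whose subgradients have Euclidean norm at most $L$. The goal is to minimize $f=\frac1n\sum_i f_i$ over a closed convex set $\mathcal X\subseteq\mathbb R^d$, and some minimizer satisfies $\|x^*\|\le R$.

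The power $G^r$ joins all nodes at distance at most $r$ in $G$. The letters $c,C$ denote positive absolute constants, which may change from line to line. A family $x=(x_i)$ of vectors is *constant* if all $x_i$ are equal, and $\operatorname{dist}(x)$ is the Euclidean distance from $x$ to the constant families.

**The algorithm:** A *static scheme* is a block matrix $\mathbf P=(P_{ij})$ with symmetric positive semidefinite $d\times d$ blocks, such that
$$\sum_jP_{ij}=\sum_jP_{ji}=I\quad\text{for all } i,$$
and $P_{ij}=0$ for distinct non-adjacent $i,j$. Given non-increasing step sizes $\alpha(t)>0$ and $z_i(0)=0$, the nodes compute
$$x_i(t)=\operatorname{Proj}_{\mathcal X}\big(-\alpha(t)z_i(t)\big),\qquad z_i(t+1)=\sum_jP_{ij}z_j(t)+g_i(t),$$
where $g_i(t)\in\partial f_i(x_i(t))$. We measure the error by
$$\mathcal E(T)=\frac1n\sum_if(\hat x_i)-f(x^*),\qquad \hat x_i=\frac1T\sum_{t<T}x_i(t).$$

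The link from $j$ to $i$ carries $\operatorname{rank}P_{ij}$ coordinates of $z_j$, taken in an eigenbasis of $P_{ij}$. The *gap* is $\gamma=1-\sigma$, where $\sigma\le1$ is the norm of $\mathbf P$ on the orthogonal complement of the constants. Since $\mathbf P$ and $\mathbf P^\top$ fix the constants,
$$\gamma\operatorname{dist}(x)^2\le\langle x,(I-\mathbf P)x\rangle. \tag{1}$$

Suppose node $i$ receives fewer than $d$ numbers. Then $P_{ii}u=u$ for some $u\neq0$, and (1) with $x=e_i\otimes u$ gives $\gamma=0$. We therefore distinguish two classes.

– **Minimal schemes:** $\sum_{j\ne i}\operatorname{rank}P_{ij}\le d$ for every $i$.

– **Coordinate schemes:** all blocks are diagonal. These are the static DCDA schemes of [1], with the squared proximal function.

Let $\gamma_d(G)$ be the supremum of the gaps of minimal schemes on $G$. Let $\gamma_{\rm full}(G)$ be the largest gap of a scalar doubly stochastic matrix on $G$, which corresponds to sending whole vectors. No static scheme has a gap above $\gamma_{\rm full}(G)$, as is seen by compressing it to $(u^\top P_{ij}u)$ for a unit vector $u$.

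## 3. Main results

We first record that the analysis of [1, 2] extends to matrix weights.

**Theorem 1.** *A static scheme with gap $\gamma>0$, run with the constant step $\alpha=(R/L)\sqrt{\gamma/(7T)}$, satisfies*
$$\mathcal E(T)\le RL\sqrt{7/(\gamma T)}.$$

At minimal bandwidth, coordinate schemes cannot take advantage of a well-connected network.

**Lemma 1. Coordinate sharing:** *In a minimal coordinate scheme with $\gamma>0$, every coordinate travels around a Hamiltonian cycle, and $\gamma\le1-\cos(\pi/n)$. If $T\ge n\ge16$, then for every step size sequence there is an instance with*
$$\mathcal E(T)\ge cRL\sqrt{n/T}.$$

The main result is that a change of basis on each link removes this loss.

**Theorem 2. Even dimension:** *There is an absolute constant $r$ with the following property. If $G_0$ is any connected graph on the nodes of $G$, $G\supseteq G_0^{\,r}$, and $d$ is even, then*
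$$\gamma_d(G)\ge c\,\gamma_{\rm full}(G_0).$$

Nothing is assumed about the degrees or the expansion of $G_0$. Some local redundancy in $G$ is necessary: on a star with $n\ge3$, the center must receive $d$ numbers from every leaf, so $\gamma_d=0$.

The parity assumption is also necessary.

**Theorem 3. Odd dimension:** *Let $d$ be odd, and let $G_0$ be a connected graph on the nodes of $G$.*

*(a) If $G_0$ is regular with finite girth $g_0$, and $G\subseteq G_0^{\,s}$, then $\gamma_d(G)\le C(s/g_0)^2$.*

*(b) If $d\ge3$ and $G\supseteq G_0^{\,r}$, then $\gamma_d(G)\ge c\,\gamma_{\rm full}(G_0)^2/\log^2n$.*

Here $r$ is taken large enough for both theorems. The constant in (a) does not depend on $d$, so the obstruction persists in arbitrarily high odd dimension.

### 3.1. Variations for particular networks

When the network has enough short cycles, the obstruction can be avoided.

**Lemma 2. Fully-connected network:** *$\gamma_d(K_n)\ge c$ for all $n\ge2$ and $d\ge2$.*

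By Th. 1, accuracy $\varepsilon RL$ is then reached in $O(\varepsilon^{-2})$ rounds, as in the centralized method. By Lem. 1, minimal coordinate sharing needs $\Omega(n\varepsilon^{-2})$ rounds.

Sparse random networks do not contain the powers required in Th. 2, and need a separate construction.

**Lemma 3. Random network:** *Let each pair of nodes be linked independently with probability $p\ge C\log n/n$. With probability tending to one, for all even $d$,*
$$\gamma_d(G)\ge c\left(\frac{\log(np/\log n)}{\log n}\right)^2 .$$
*The scheme uses no link in both directions. For $np\ge\log^2n$, this order is optimal among minimal schemes with that property.*

## 4. Examples

**Expanders of large girth:** Let $G=G_0^{\,r}$, where $G_0$ is a Ramanujan graph of fixed degree and girth $\Theta(\log n)$ [16]. Th. 2, Th. 3 and Lem. 1 give
$$\gamma_d(G)=\begin{cases}\Theta(1)& d\text{ even},\\ \Theta(1/\log^2n)& d\ge3\text{ odd},\\ \Theta(1/n^2)& d=1,\end{cases}$$
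uniformly in $d$. The last line also uses that the cube of a connected graph is Hamiltonian [17].

**Ring network:** With $l\le n/2$ neighbors on each side, $\gamma_{\rm full}=\Theta(l^2/n^2)$. For even $d$, $\gamma_d$ has the same order. If $l\ge r$, apply Th. 2 to the ring with $\lfloor l/r\rfloor$ neighbors on each side. If $l<r$, use a directed cycle.

**Bandwidth per link:** Let $n$ be a prime power and let $2n(n-1)$ divide $d$. Take the two-dimensional scheme of Lem. 2 and form the direct sum of its images under the affine group of $\mathbb F_n$, repeated to reach dimension $d$. This group is sharply 2-transitive, so every directed link carries exactly $m=d/(n-1)$ numbers. The gap is still constant. At the same bandwidth per link, the round robin bound of [1] loses a factor $d/m=n-1$ in time.

## 5. Conclusion

At the least possible bandwidth, the speed of static sharing depends on the bases used by the links and on the parity of the dimension. Because $2d$ numbers per node suffice for a directed expander, the saving in bandwidth on well-connected networks is at most a factor of two. The saving in time at minimal bandwidth is unbounded. The constants have not been optimized. We have not determined $\gamma_d$ for odd $d\ge3$ on rings and random networks, or whether two-way links improve Lem. 3.

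# APPENDIX

## Appendix A: Proof of Th. 1

Bars denote averages over the nodes. The column sums give $\bar z(t+1)=\bar z(t)+\bar g(t)$. Moreover,
$$\operatorname{dist}(z(t+1))\le(1-\gamma)\operatorname{dist}(z(t))+L\sqrt n .$$
Hence $y(t)=\operatorname{Proj}_{\mathcal X}(-\alpha\bar z(t))$ satisfies $\frac1n\sum_i\|x_i(t)-y(t)\|\le\alpha L/\gamma$.

At each time,
$$f_i(y)-f_i(x^*)\le\langle g_i,y-x^*\rangle+2L\|x_i-y\|,\qquad f(x_i)\le f(y)+L\|x_i-y\|.$$
The dual averaging inequality [2, 3] states that $\sum_{t<T}\langle\bar g(t),y(t)-x^*\rangle\le R^2/(2\alpha)+\alpha TL^2/2$. By convexity,
$$\mathcal E(T)\le\frac{R^2}{2\alpha T}+\frac{\alpha L^2}2+\frac{3\alpha L^2}{\gamma}\le\frac{R^2}{2\alpha T}+\frac{7\alpha L^2}{2\gamma}.$$
Substituting $\alpha$ gives the claim. ∎

## Appendix B: Proof of Lem. 1

Since $\gamma>0$, the matrix $P$ of each coordinate is irreducible. By minimality, each node receives that coordinate from exactly one neighbor. The links used therefore form a Hamiltonian cycle, and the column sums force equal weights. Labeling the nodes along the cycle,
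$$(Pz)_i=(1-\theta)z_i+\theta z_{i+1}.$$
The eigenvalue $\mu=1-\theta+\theta e^{2\pi\mathrm i/n}$ has modulus at least $\cos(\pi/n)$, which bounds the gap.

For the error bound, let $P$ be the matrix of the first coordinate. Put $T'=\lfloor T/2\rfloor$ and $\bar\alpha=\alpha(T')$. We use two instances that depend only on the first coordinate $\xi$ of $x$.

*Small steps.* Let $\mathcal X$ be the ball of radius $R$, and let $f_i=-\lambda\xi$ with $\lambda=\min\{L,R/(2\bar\alpha T)\}$. Every iterate with $T'\le t<T$ has $\xi\le R/2$, so $\mathcal E(T)\ge\lambda R/4$. This proves the claim if $\bar\alpha\le R/(L\sqrt{nT})$.

*Large steps.* It remains to give an instance with $\mathcal E(T)\ge c\bar\alpha L^2n$. Let $\mathcal X=\mathbb R^d$ and
$$w_i=\frac{nL}{4\pi\theta}\Big(\cos\frac{2\pi i}n\Big)_+,\qquad b=(I-P)w,\qquad f_i=b_i\xi+\frac L2\mathbf 1_{\{w_i=0\}}(-\xi)_+ .$$
Then $|b_i|\le L/2$ and $\sum_ib_i=0$. Hence $x^*=0$ is a minimizer and $f\ge\frac L6(-\xi)_+$.

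At the kink, choose the subgradient $b_i$. By induction $z(t)=w-P^tw$. Indeed, this vector is non-positive wherever $w_i=0$, so $g_i(t)=b_i$ at every node.

It follows that $\hat x$ has mean zero, and
$$\mathcal E(T)\ge\frac L{12n}\sum_i|\hat x_i|.$$
We bound the sum below by its first Fourier coefficient. Put $\nu=|1-\mu|=2\theta\sin(\pi/n)$. The first normalized Fourier coefficient of $w$ has modulus at least $cL/\nu$, so
$$\mathcal E(T)\ge\frac{cL^2}{\nu T}|\Sigma|,\qquad\Sigma=\sum_{t<T}\alpha(t)(1-\mu^t). \tag{2}$$
Since $|1-\mu^u|\le u\nu$, we have
$$\operatorname{Re}\frac{1-\mu^t}{1-\mu}=\sum_{u<t}\operatorname{Re}\mu^u\ge\frac t2\qquad\text{whenever }(t-1)\nu\le1. \tag{3}$$

If $\nu T\le1$, then (3) gives $|\Sigma|\ge c\bar\alpha\nu T^2$.

If $\nu T>1$, set $u=\lceil1/(8\nu)\rceil\le T'/2$. By (3), $|1-\mu^u|\ge1/16$. Hence for each $t$, one of $|1-\mu^t|$ and $|1-\mu^{t+u}|$ is at least $1/32$. For $|\zeta|\le1$ we have $\operatorname{Re}(1-\zeta)\ge|1-\zeta|^2/2$. Summing over $t\le T'/2$ gives $\operatorname{Re}\Sigma\ge c\bar\alpha T$.

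In both cases (2) yields $\mathcal E(T)\ge c\bar\alpha L^2\min\{T,1/\nu\}\ge c\bar\alpha L^2n$. ∎

## Appendix C: Proof of Th. 2

We first turn circuits into minimal schemes. We then build a circuit on any graph of bounded degree, and finally reduce $G_0$ to such a graph.

Consider a finite set of *wires*, each holding a vector in $\mathbb R^d$. A *gate* on a subset of the wires is the map
$$I\otimes\Pi+\tau\otimes(I-\Pi),$$
where $\tau$ permutes these wires and $\Pi$ is an orthogonal projection of $\mathbb R^d$. A gate is orthogonal and fixes the constants. Its blocks are projections that sum to $I$ along every row and column. A gate on a single wire is called *idle*.

A *circuit* of depth $D$ is a product $W=W_D\cdots W_1$, where each layer $W_t$ consists of gates on disjoint sets of wires. Every wire must meet some gate. We say that $W$ has *displacement* $\epsilon\in(0,1]$ if $\|Wy-y\|\ge\epsilon\operatorname{dist}(y)$ for all $y$.

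Create one node for each pair consisting of a gate and one of its wires. This node holds the gate's output on that wire. A gate reads each input from the preceding node on the same wire, in cyclic order.

**Lemma 4.** *A circuit of depth $D$ and displacement $\epsilon$ gives a minimal scheme on these nodes and links, with gap at least $\epsilon^2/(32D^2)$.*

*Proof.* Let $U$ apply all gates simultaneously to their input nodes. Every node is an input of exactly one gate, so $U$ is orthogonal. Its blocks are projections whose rows and columns sum to $I$, so the ranks in each row sum to $d$. Thus $\mathbf P=(I+U)/2$ is a minimal scheme, and
$$\|\mathbf Px\|^2=\|x\|^2-\rho^2/4,\qquad\rho=\|Ux-x\|.$$

Let $y_t$ list, for each wire, the value of $x$ at its last node up to layer $t$, in cyclic order. Then $y_D=y_0$ and $\sum_t\|y_t-W_ty_{t-1}\|^2=\rho^2$. The sum of these norms is at most $\sqrt D\rho$, so $\|Wy_0-y_0\|\le\sqrt D\rho$.

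Hence $y_0$ is within $\sqrt D\rho/\epsilon$ of a constant, and every $y_t$ is within $2\sqrt D\rho/\epsilon$ of the same constant. Each node appears in some $y_t$ with $1\le t\le D$, so $\operatorname{dist}(x)\le2D\rho/\epsilon$. For a unit vector $x$ orthogonal to the constants, this gives $\|\mathbf Px\|^2\le1-\epsilon^2/(16D^2)$. ∎

**Lemma 5.** *Let $H$ be a connected loopless multigraph whose vertices are called sites. Let its degrees be at most $\Delta=2^k\ge2$, and let $\lambda$ be its second Laplacian eigenvalue. For $d=2$ there is a circuit with $\Delta$ wires per site, depth $2\Delta$ and displacement $\sqrt{\lambda/(8\Delta)}$. Its gates exchange only wires of equal or adjacent sites.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. If $\tau$ is an involution and $Q=(I-\tau)/2$, a gate equals
$$(I-Q)\otimes I+Q\otimes(2\Pi-I).$$
Every rotation of the plane is a product of two reflections. Two gates therefore produce the *phase* $(I-Q)+e^{\mathrm i\vartheta}Q$, for any $\vartheta$.

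Index the wires of each site by $\mathbb F_2^k$. For each of the $\Delta-1$ nonzero translations, apply the phase with $\vartheta=2\pi/\Delta$. A nontrivial character changes sign under exactly $\Delta/2$ translations, so it is multiplied by $-1$. The product of these phases is thus $I-2A$, where $A$ projects onto the functions with zero sum at every site.

For each edge of $H$, pair one wire from each of its ends, using no wire twice. Let $\tau$ exchange the pairs, let $Q=(I-\tau)/2$, and put $\theta=\sqrt{\lambda/(2\Delta)}\le1$. If $y$ equals $\varphi_a/\sqrt\Delta$ on the wires of site $a$, then $\|Qy\|^2=\sum_{ab\in H}|\varphi_a-\varphi_b|^2/(2\Delta)$. Consequently,
$$\|Qy\|\ge\theta\operatorname{dist}(y)\qquad\text{for }y\in\ker A. \tag{4}$$

Finish the circuit with the phase $S=(I-Q)-e^{\mathrm i\theta}Q$, so that $W=S(I-2A)$. With $\beta=1+e^{-\mathrm i\theta}$,
$$\|Wy-y\|=\|(\beta Q-2A)y\|.$$

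Decompose the space into orthogonal blocks of dimension one or two that are invariant under the two projections $A$ and $Q$. By (4), their common kernel consists of the constants. On any other one-dimensional block, $\beta Q-2A$ has modulus $2$, $|\beta|$ or $|\beta-2|$. Each of these is at least $\theta/2$.

On a two-dimensional block, $A$ and $Q$ project onto lines at some angle $\phi$, and $\sin\phi\ge\theta$ by (4). On this block,
$$|\det(\beta Q-2A)|=2|\beta|\sin^2\phi,\qquad\|\beta Q-2A\|\le2\sin\phi+\theta\le3\sin\phi.$$
Since $|\beta|\ge3/2$, the smaller singular value is at least $\sin\phi\ge\theta$. The displacement is therefore at least $\theta/2$. ∎

The last step uses two known facts.

(F1) For every $N\ge2$ there are $N$-cycles $\tau_1,\tau_2$ with $\langle y,(2I-\tau_1-\tau_2)y\rangle\ge c\operatorname{dist}(y)^2$ [18]. They define a 4-regular expander multigraph on $N$ vertices.

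(F2) Suppose unit vectors $u_e$ satisfy $\sum_ea_eu_eu_e^\top=I$ with $a_e\ge0$. Then there are integers $m_e\ge0$ with $c_1I\preceq\sum_em_eu_eu_e^\top\preceq C_1I$, where $c_1,C_1>0$ are absolute. This is the sampling theorem for scalable frames of [19], a consequence of [20].

**Lemma 6.** *Let $n\ge2K$. The nodes can be partitioned into clusters of between $K$ and $2K$ nodes, which are the sites of a multigraph $H$ with the following properties. Its degrees are bounded by an absolute constant, independent of $K$. It has $\lambda\ge c\gamma_{\rm full}(G_0)$. Nodes in equal or adjacent clusters are at distance at most $20K$ in $G_0$.*

*Proof.* Cut a Hamiltonian path of $G_0^3$ [17] into clusters $V_a$ of the required sizes. Each has diameter less than $6K$ in $G_0$. Let $P$ attain $\gamma_{\rm full}(G_0)$, and define
$$w_{ab}=\frac1{4K}\sum_{i\in V_a,\,j\in V_b}(P_{ij}+P_{ji}).$$
The weighted degrees are at most one. By (1), the Laplacian $\mathcal L_w$ has second eigenvalue at least $\gamma_{\rm full}(G_0)/2$.

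Apply (F2) on $\mathbf 1^\perp$ to the normalized vectors $\mathcal L_w^{-1/2}(e_a-e_b)$ with $w_{ab}>0$. This gives weights $w'$, supported on the edges with $m_e\ge1$, such that
$$c_1\mathcal L_w\preceq\mathcal L_{w'}\preceq C_1\mathcal L_w .$$
In particular, the $w'$-degrees are at most $C_1$.

The vectors of the edges inside a set of $q$ sites span at most $q$ dimensions. Taking a trace shows that at most $C_1q$ of these edges are retained. By repeatedly removing a site of least degree, we can orient the retained edges so that all out-degrees are at most $2C_1$.

Let $S_a$ consist of $a$ and the sites that point to $a$. Place an expander from (F1) on each $S_a$ with at least two elements, and let $H$ be their union. Its degrees are at most $4(2C_1+1)$. For any $\varphi$,
$$\sum_{b\to a}w'_{ab}(\varphi_a-\varphi_b)^2\le C_1\max_{b\in S_a}(\varphi_a-\varphi_b)^2\le2C_1\operatorname{dist}(\varphi|_{S_a})^2.$$
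The right side is at most $C$ times the energy of $\varphi$ on the expander placed on $S_a$. Summing over $a$ gives $\mathcal L_{w'}\preceq C\mathcal L_H$. Finally, adjacent sites of $H$ are joined by at most two $w$-edges, which gives the distance bound. ∎

To prove Th. 2, fix a power of two $\Delta$ that bounds the degrees in Lem. 6, and take $K\ge2\Delta^2$ and $r\ge20K$. If $n<2K$, then $G$ is complete and a directed cycle has constant gap.

Otherwise, the circuit of Lem. 5 has at most $K$ nodes per site. Add idle gates until each site has exactly as many nodes as its cluster. The depth remains bounded, and all links lie in $G_0^{\,r}$. Lem. 4 proves the theorem for $d=2$, and direct sums give every even $d$. ∎

## Appendix D: Proof of Th. 3(a)

*An orthogonal matrix.* Let $\mathbf P$ be minimal with $\gamma>0$, and put $M_i=I-P_{ii}$. By (1), $0\prec M_i\preceq I$. The off-diagonal ranks in each row therefore sum to exactly $d$. In each column they sum to at least $d$, hence to exactly $d$ by counting.

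Write $P_{ij}=X_{ij}X_{ij}^\top$, where $X_{ij}$ has full column rank. The matrices $[M_i^{-1/2}X_{ij}]_{j\ne i}$ and $[M_j^{-1/2}X_{ij}]_{i\ne j}$ are square with orthonormal rows. Hence
$$U_{ij}=M_i^{-1/2}P_{ij}M_j^{-1/2}\quad(i\neq j),\qquad U_{ii}=0,$$
defines a product of two orthogonal matrices. With $M=\operatorname{diag}(M_i)$, we have $I-\mathbf P=M^{1/2}(I-U)M^{1/2}$. Thus $\dim\ker(I-U)=d$, and (1) becomes
$$\gamma\operatorname{dist}(M^{-1/2}v)^2\le\langle v,(I-U)v\rangle. \tag{5}$$
So far parity has not been used. For odd $d$ we obtain $\det(-U)=(-1)^d=-1$.

*Twisting.* We may assume $g_0\ge100s$. Fix a spanning tree of $G_0$, and orient the $q$ edges outside it. Assign these edges matrices $\rho_1,\dots,\rho_q\in O(k)$ with $k$ odd, their reversals the inverse matrices, and the tree edges the identity. For nodes at distance at most $2s$, let $\rho_{ij}$ be the product along the unique shortest path. Define
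$$U^\rho_{ij}=U_{ij}\otimes\rho_{ij}.$$

Because of the girth, $\rho_{ij}\rho_{ji'}=\rho_{ii'}$ whenever $j$ is within distance $s$ of both $i$ and $i'$. So $U^\rho$ is orthogonal. Since $SO(k)^q$ is connected, on this set
$$\det(-U^\rho)=\det(-U)^k=-1.$$
Hence $U^\rho$ has eigenvalue $1$, and $\|I+U^\rho\|=2$, for every $\rho\in SO(k)^q$.

Now draw the $\rho_a$ independently from Haar measure on $O(k)$. By strong asymptotic freeness [21], the norm of any fixed polynomial in the $\rho_a^{\pm1}$ with matrix coefficients converges in probability as $k\to\infty$. The limit is its norm in the regular representation of the free group on $q$ generators. For $U^\rho$, the limiting operator is the lift $\tilde U$ of $U$ to the universal covering tree of $G_0$.

The event $\rho\in SO(k)^q$ has probability $2^{-q}$ for every $k$. Therefore $\|I+\tilde U\|=2$. In particular, there are finitely supported unit vectors $v$ on the tree with $\langle v,\tilde Uv\rangle$ arbitrarily close to $1$.

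*Localizing.* Root the tree and let $h_i$ be the depth of $i$. The function
$$F(t)=\operatorname{Re}\langle e^{\mathrm ith}v,\tilde Ue^{\mathrm ith}v\rangle=\sum_{i,j}\cos\big(t(h_i-h_j)\big)\langle v_i,\tilde U_{ij}v_j\rangle$$
is an even trigonometric polynomial of degree at most $s$, bounded by one. Bernstein's inequality gives $F(t)\ge F(0)-s^2t^2/2$.

Let $\ell=\lfloor g_0/5\rfloor$. Let $\chi\in\ell^2(\mathbb Z)$ be the unit vector proportional to $\sin(\pi a/\ell)$ on $0\le a\le\ell$ and zero elsewhere. The probability measure $d\nu=|\hat\chi(t)|^2dt/2\pi$ on $[-\pi,\pi]$ satisfies $\int\cos t\,d\nu=\cos(\pi/\ell)$. Hence $\int t^2d\nu\le\pi^4/(4\ell^2)$.

Set $v^a_i=\chi(h_i-a)v_i$ for $a\in\mathbb Z$. Then
$$\sum_a\|v^a\|^2=1,\qquad\sum_a\langle v^a,\tilde Uv^a\rangle=\int F\,d\nu\ge F(0)-\frac{\pi^4s^2}{8\ell^2}.$$
For $F(0)$ close enough to one, some nonzero $v'=v^a$ therefore satisfies
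$$\langle v',(I-\tilde U)v'\rangle\le13(s/\ell)^2\|v'\|^2. \tag{6}$$

Split $v'$ according to the ancestor at depth $\max\{a-s,0\}$. Different pieces are more than $s$ apart, so one of them also satisfies (6). This piece lies in a ball of radius $\ell+s$. Since $2(\ell+s)+s<g_0$, it projects injectively to $G_0$, and its image $v''$ satisfies (6) with $U$ in place of $\tilde U$.

The graph $G_0$ is regular, so all balls of radius $\ell+s$ have the same size. Two of them, centered at opposite points of a shortest cycle, are disjoint. Thus $v''$ is supported on at most half of the nodes, and
$$\operatorname{dist}(M^{-1/2}v'')^2\ge\tfrac12\|M^{-1/2}v''\|^2\ge\tfrac12\|v''\|^2 .$$
By (5), $\gamma\le26(s/\ell)^2$. ∎

## Appendix E: Proof of Th. 3(b)

By Th. 2 and direct sums, it suffices to treat $d=3$.

**Lemma 7.** *For $d=3$ and $k\ge2$, every orthogonal map on $k$ wires that fixes the constants is a product of a number of gates bounded in terms of $k$.*

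*Proof.* Let $v_a=e_a-e_k$ for $a<k$. Gates with the transposition $(a\,k)$ give all reflections of $v_a\otimes\mathbb R^3$ and act trivially on its complement. Three such gates give any element of $O(v_a\otimes\mathbb R^3)$.

The Lie algebras of these groups consist of the matrices $v_av_a^\top\otimes J$ with $J$ skew. For $a\ne b$, their commutators are
$$v_av_b^\top\otimes JJ'-v_bv_a^\top\otimes(JJ')^\top .$$
Products of two skew $3\times3$ matrices span all $3\times3$ matrices, and the $v_a$ form a basis of $\mathbf 1^\perp$. So these Lie algebras generate that of $SO(\mathbf 1^\perp\otimes\mathbb R^3)$.

Products of boundedly many gates therefore cover a neighborhood of the identity. By compactness and connectedness, longer products of bounded length cover the whole group. One more reflection gives the other component. ∎

Take $H$ from Lem. 6, and replace every wire of Lem. 5 by a pair of three-dimensional wires $(y,y')$. Use $(y+y')/\sqrt2$ and $(y-y')/\sqrt2$ as coordinates. The three sum coordinates and the first difference coordinate form a copy of $\mathbb R^4$. Call the other two difference coordinates *spare*.

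Let $W'$ apply the map of Lem. 5 to both planes of $\mathbb R^4$ and multiply the spare coordinates by $-1$. It is a product of operations on single sites and single edges, each of which fixes the constants. By Lem. 7, it is a circuit of bounded depth.

The fixed space of $W'$ is spanned by the constants and one further unit vector $\psi$, which is uniform in the fourth coordinate. On the orthogonal complement, $\|W'y-y\|\ge c\sqrt\lambda\,\|y\|$. Hence
$$W=(I-2\psi\psi^\top)W'$$
has displacement $c\sqrt\lambda$.

It remains to implement the reflection. At each site, rotate the fourth coordinates so that $\psi$ is concentrated on one of them. Then work from the leaves to the root of a breadth-first tree of $H$, merging each site into its parent by a plane rotation. This maps $\psi$ to a single coordinate. Change the sign of that coordinate and undo the rotations.

These operations act only on fourth coordinates, so they fix the constants and Lem. 7 applies. Each site takes part in boundedly many of them, and the total depth is at most $C\operatorname{diam}H$. For bounded degrees, $\operatorname{diam}H\le C\lambda^{-1/2}\log n$ [22].

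Choose the absolute constant $K$ to exceed the number of nodes per site, and fill the clusters with idle gates as in App. C. Lem. 4 gives a gap of at least $c\lambda^2/\log^2n$. ∎

## Appendix F: Proof of Lem. 2

Even $d$ is covered by Th. 2, so it suffices to treat $d=3$. We remove the extra fixed vector $\psi$ of App. E in bounded depth.

For $1\le j\le J$, let $H_j$ be the expander of (F1) on $2^j$ sites. Build $W'$ on $H_J$ with $\Delta=4$. It has $8\cdot2^J$ spare coordinates. In place of the multiplication by $-1$, use disjoint sets of these coordinates to run the maps of Lem. 5 for $H_1,\dots,H_{J-1}$. The map for $H_j$ needs $8\cdot2^j$ coordinates, so there are enough. Unused coordinates are still multiplied by $-1$.

The map for $H_j$ fixes two unit vectors $a_j$ and $b_j$, which are uniform on its real and imaginary parts respectively. Put $b_J=\psi$. Compose with the reflection in $b_1$, which has bounded support, and call the result $W_0$. Orthogonally to the constants, its fixed space is
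$$\mathcal F=\operatorname{span}\{a_j,\,b_{j+1}:1\le j<J\}.$$
On the remaining space, $\|W_0y-y\|\ge\epsilon_0\|y\|$ for an absolute constant $\epsilon_0\in(0,1]$.

Let $E_j$ inject the coordinates supporting $a_j$ into those supporting $b_{j+1}$, and put $Z=\sum_j(E_j-E_j^\top)$. Then $\|Z\|=1$, and $e^{\eta Z}$ consists of disjoint plane rotations. Since $\langle b_{j+1},E_ja_j\rangle=2^{-1/2}$, all singular values of the compression of $Z$ to $\mathcal F$ equal $2^{-1/2}$.

Take $\eta=\epsilon_0/10$. Let $y$ be a unit vector orthogonal to the constants, and put $\delta=\|(W_0-e^{\eta Z})y\|$. Write $y=y_{\mathcal F}+y'$ with $y_{\mathcal F}\in\mathcal F$ and $y'\perp\mathcal F$. If $\delta\le\eta$, then $\epsilon_0\|y'\|\le\delta+\eta$, so $\|y'\|\le1/5$. Projecting onto $\mathcal F$ gives
$$\delta\ge\eta\Big(\frac{\|y_{\mathcal F}\|}{\sqrt2}-\|y'\|-\frac\eta2\Big)\ge0.4\,\eta .$$
Thus $e^{-\eta Z}W_0$ has constant displacement.

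This map consists of boundedly many stages, each made of bounded operations on disjoint sets of coordinates. All of them fix the constants. By Lem. 7, it is a circuit of bounded depth with at most $K2^J$ nodes, for an absolute $K$. In $K_n$ all of its links are available.

Choose $J$ with $K2^J\le n<K2^{J+1}$, spread idle gates evenly over the wires, and apply Lem. 4. For bounded $n$, use a directed cycle. ∎

## Appendix G: Proof of Lem. 3

*The circuit.* It suffices to take $d=2$. Use $N$ wires and the cycles $\tau_1,\tau_2$ of (F1). Let $O_\eta$ rotate every wire by the angle $\eta$. Listing all first coordinates before all second coordinates, put $\Gamma_a=\operatorname{diag}(I,\tau_a)$. Both $\Gamma_a$ and $O_\eta\Gamma_a^{-1}O_\eta^{-1}$ are gates, and
$$W=\prod_{a=1}^2\Gamma_aO_\eta\Gamma_a^{-1}O_\eta^{-1}=I+\eta\begin{pmatrix}0&B^\top\\-B&0\end{pmatrix}+O(\eta^2),\qquad B=2I-\tau_1-\tau_2 .$$
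The error term is bounded in operator norm, uniformly in $N$. By (F1), $W$ has constant displacement for a small absolute $\eta$.

Given $1\le K\le\lceil\log n\rceil$, take $N=\lfloor n/(4K+4)\rfloor$. After each of the four gates, insert between $K$ and $2K+1$ idle gates on every wire, so that there are exactly $n$ nodes. Lem. 4 gives a gap of at least $c/K^2$, and no link is used in both directions.

*The embedding.* The links form a graph $F$ of maximum degree three. It consists of four cycles of length $2N$, joined by paths of length at least $K$. From any edge set $S$ of $F$, delete one edge from each of these cycles and paths that $S$ contains entirely. What remains is a forest with at least $(1-1/K)|S|$ edges.

Now let $S$ be an edge set of $K_n$ with $v$ non-isolated vertices in $\kappa$ components. It has at most $n^\kappa3^{v-\kappa}$ embeddings into $F$. If it has any, then $v-\kappa\ge(1-1/K)|S|$. Since $v\le2(v-\kappa)$, a uniformly relabeled copy of $F$ contains $S$ with probability at most
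$$n^\kappa3^{v-\kappa}(e/n)^v\le(3e^2/n)^{v-\kappa}\le\big(3e^2n^{-1+1/K}\big)^{|S|}.$$

We apply the spread theorem of [23]. It states that if a random set of $m$ edges contains each fixed set $S$ with probability at most $q^{|S|}$, and $p\ge Cq\log m$, then the random network contains one of its possible values with probability tending to one as $m\to\infty$.

So $G$ contains a copy of $F$ once $p\ge Cn^{-1+1/K}\log n$. The least such $K$ is at most $C\log n/\log(np/\log n)$, and is at most $\lceil\log n\rceil$ when the constant in the hypothesis is large enough. This proves the lower bound.

*Optimality.* Let $\ell=\lfloor\log n/(2\log np)\rfloor$. We may assume $\ell\ge3$. The expected number of cycles of length at most $\ell$ through node 1 is at most $\sum_{k\le\ell}(np)^k/n=o(1)$. Suppose there is no such cycle.

Consider a minimal scheme with $\gamma>0$ that uses no link in both directions. Let $U$ be as in App. D, and let $w$ be a unit vector supported at node 1. No closed directed walk of length at most $\ell$ passes through that node, so $Uw,\dots,U^{\ell+1}w$ are orthonormal. Put
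$$v=\sum_{k=1}^{\ell}\sin\Big(\frac{2\pi k}{\ell+1}\Big)U^kw .$$
The coefficients sum to zero, so $v\perp\ker(I-U)$. Since $M\preceq I$, this gives $\operatorname{dist}(M^{-1/2}v)\ge\|v\|$. Also $\langle v,Uv\rangle=\cos(2\pi/(\ell+1))\|v\|^2$. By (5),
$$\gamma\le1-\cos\frac{2\pi}{\ell+1}\le C\Big(\frac{\log np}{\log n}\Big)^2 .$$
For $np\ge\log^2n$, this matches the lower bound. ∎
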